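\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}
\title{A short proof of the asymptotic normality of kernel regression
estimates for random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stable limit theorem of El Machkouri and Stoica
for fixed-design kernel regression with errors satisfying Dedecker's projective
condition. The random factors in Lindeberg's decomposition hardly change under
a fixed translation of their index, so all the second order terms are handled
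by the mean ergodic theorem. The proof removes the restriction
$nh_n^{d+1}\to\infty$ on the bandwidth and corrects the limiting variance at
boundary points.

\noindent{\em Short title:} A short proof of asymptotic normality.
\end{abstract}

\section{Introduction and notations}
The purpose of this note is to simplify the proof of the main theorem of
El Machkouri and Stoica \cite{ES}. Let $d\geq1$ and let
$(\varepsilon_k)_{k\in\Z^d}$ be a strictly stationary field of centered,
square-integrable real random variables. One observes
\begin{equation}\label{model}
Y_k=g(k/n)+\varepsilon_k,\qquad k\in\Lambda_n=\{1,\dots,n\}^d.
\end{equation}
Given a kernel $K$ and positive bandwidths with $h_n\to0$ and $nh_n\to\infty$,
the unknown function $g$ is estimated at $x\in[0,1]^d$ by
\begin{equation}\label{estimator}
g_n(x)=\frac{\sum_k a_k(x)Y_k}{\sum_k a_k(x)},\qquad
a_k(x)=K\Big(\frac{x-k/n}{h_n}\Big)\ind_{\Lambda_n}(k).
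\end{equation}

As in \cite{ES}, the $\varepsilon_k$ are the coordinates of the canonical space
$(\Omega,\F,\P)$, $\Omega=\R^{\Z^d}$. The shifts $T^k$ act by
$\varepsilon_j\circ T^k=\varepsilon_{j+k}$, and $\I$ is the $\sigma$-algebra of
the events fixed by all of them. Thus $E(U\circ T^k|\I)=E(U|\I)$ for
$U\in L^1$. Between elements of $\Z^d$, the sign $<$ stands for the
lexicographic order, which is total and translation invariant, and $|\cdot|$ is
the maximum norm. For $k\in\Z^d$, $r\geq1$ and $m<0$, put
$$
\F_k^r=\sigma(\varepsilon_j\,;\,j<k,\ |j-k|\geq r)\quad\textrm{and}\quad
\theta_m=\big\|\varepsilon_mE(\varepsilon_0|\F_0^{|m|})\big\|_1.
$$
The only assumption on the dependence is the condition of Dedecker \cite{D},
\begin{equation}\label{proj}
\sum_{m<0}\theta_m<\infty.
\end{equation}
It holds for martingale-difference fields and for many strongly mixing fields,
and it does not require ergodicity.

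Central limit theorems under other hypotheses are due to Bolthausen \cite{Bo}
for mixing fields, to Klicnarov\'a et al.\ \cite{KVW} and Giraudo \cite{Gi} for
weighted sums of functions of i.i.d.\ fields, to Cuny et al.\ \cite{CDM} for
commuting filtrations, and to Bj\"orklund \cite{Bj} for Fourier sums at almost
every frequency. Under (\ref{proj}) alone, the only method we know of is that
of \cite{D}, which \cite{ES} adapts to kernel weights. Most of its length comes
from the second order terms in Lindeberg's decomposition. These terms are
conditioned on a tail $\sigma$-algebra, truncated, compared with a weighted
ergodic average and summed by parts. The resulting increments then call for
another Taylor expansion, further truncations and another use of (\ref{proj})
(\cite{ES}, Sections 3.1.4 to 3.1.8).

We replace these five steps by one observation. For fixed $l$, the
lexicographic interval between $k$ and $k+l$ may contain whole hyperplanes, but
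it carries a vanishing share of the variance. So the random factor attached to
the site $k$ is nearly the same as the one attached to $k+l$, and one can
average over $l$ while keeping this factor frozen. This is Lemma~\ref{ergodic}
below. Apart from elementary probability, the proof of the main theorem uses
only L\'evy's continuity theorem and the mean ergodic theorem (\cite{Ge},
Appendix 14.A): for $U\in L^2$,
\begin{equation}\label{vN}
U_N:=N^{-d}\sum_{l\in\Lambda_N}U\circ T^l\longrightarrow E(U|\I)
\quad\textrm{in $L^2$ as $N\to\infty$.}
\end{equation}

The other ideas are borrowed, although we prove everything we use.
Proposition~\ref{basic}, the use of Lindeberg's method along the lexicographic
order and the sorting of the past by distance come from \cite{D} (see also Rio
\cite{Rio95}). Using an exponential factor in place of auxiliary Gaussian
variables is customary for martingales (see Brown \cite{Br}). For deterministic
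weights, translating and averaging is the classical route to weighted ergodic
theorems (see Eberlein \cite{Eb}).

\section{Main results}
The mode of convergence goes back to R\'enyi \cite{Re}.

\medskip\noindent\textbf{Definition.} {\em Random vectors $\xi_n$ converge
$\I$-stably to a vector $\xi$, defined on an extension of $(\Omega,\F,\P)$, if
$E(Z\varphi(\xi_n))\to E(Z\varphi(\xi))$ whenever $\varphi$ is bounded and
continuous and $Z$ is bounded and $\I$-measurable.}

\medskip\noindent The kernel is subject to the following assumption.
\begin{itemize}
\item[\textbf{A)}] $K$ is non-negative, bounded and continuous at almost every
point. It is positive near the origin, vanishes outside $[-1,1]^d$ and has
integral $1$.
\end{itemize}
This is weaker than assumption A1 of \cite{ES}, where $K$ is also symmetric,
and is Lipschitz and bounded away from zero on $[-1,1]^d$. Nothing is required
of $g$, which cancels in $g_n-Eg_n$.

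For $x\in[0,1]^d$, let $D_x$ be the set of $u\in\R^d$ which are negative in
each coordinate where $x$ equals $0$ and positive in each coordinate where $x$
equals $1$. We set
$$
\sigma^2(x)=\frac{\int_{D_x}K^2(u)\,du}{\big(\int_{D_x}K(u)\,du\big)^2},\qquad
c_m=E(\varepsilon_0\varepsilon_m|\I),\qquad \eta=\sum_{m\in\Z^d}c_m.
$$
If $x\in(0,1)^d$, then $D_x=\R^d$ and $\sigma^2(x)$ is the constant
$\sigma^2=\int K^2(u)\,du$. The first proposition shows in particular that
$\sqrt\eta$ is well defined.

\begin{Prop}\label{basic}
Assume $(\ref{proj})$.
\begin{itemize}
\item[(a)] Up to null sets, $\I\subset\F_k^r$ for all $k$ and $r$.
\item[(b)] For $m<0$, $c_{-m}=c_m$ and $\|c_m\|_1\leq\theta_m$. Hence
$C:=\sum_{m\in\Z^d}\|c_m\|_1<\infty$.
\item[(c)] $\|\sum_j\beta_j\varepsilon_j\|_2^2\leq C\sum_j\beta_j^2$ for every
finitely supported real family $(\beta_j)$.
\item[(d)] Almost surely, $\eta\geq0$ and $E(\varepsilon_0|\I)=0$.
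\end{itemize}
\end{Prop}

\noindent\textbf{Main theorem.} {\em Let $h_n\to0$ and $nh_n\to\infty$, and
assume {\rm\textbf{A)}} and $(\ref{proj})$. For all distinct points
$x_1,\dots,x_q$ of $[0,1]^d$,
$$
(nh_n)^{d/2}\big(g_n(x_\nu)-Eg_n(x_\nu)\big)_{1\leq\nu\leq q}
\longrightarrow
\sqrt\eta\,\big(\sigma(x_\nu)\tau_\nu\big)_{1\leq\nu\leq q}
\quad\textrm{$\I$-stably,}
$$
where $(\tau_1,\dots,\tau_q)$ is a standard Gaussian vector independent of
$\F$, and therefore of $\eta$.}

\medskip\noindent\textbf{Remark.} At interior points this is the theorem of
\cite{ES}, without its hypothesis $nh_n^{d+1}\to\infty$. At boundary points
\cite{ES} also states the limit with $\sigma$, and this has to be replaced by
$\sigma(x)$. For instance, take $d=1$, $K=\frac12\ind_{[-1,1]}$ and i.i.d.\
standard normal errors. Then $g_n(0)-Eg_n(0)$ is the mean of
$\lfloor nh_n\rfloor$ errors, so the limiting variance is $1=\sigma^2(0)$,
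whereas $\sigma^2\eta=1/2$.

\medskip
The consequence drawn in \cite{ES} for mixing fields extends accordingly. Let
$\alpha(r)$ be the supremum of $|\P(A\cap B)-\P(A)\P(B)|$ over
$A\in\sigma(\varepsilon_0)$ and $B\in\F_0^r$, and write
$Q_\xi(u)=\inf\{t\geq0\,;\,\P(|\xi|>t)\leq u\}$.

\medskip\noindent\textbf{Corollary.} {\em In the main theorem, $(\ref{proj})$
may be replaced by}
$$
\sum_{m<0}\int_0^{\alpha(|m|)}Q_{\varepsilon_0}^2(u)\,du<\infty.
$$

The main theorem will follow from a statement about general weights. Their
condition is a form of the asymptotic translation invariance used in
\cite{KVW}.

\begin{Prop}\label{weighted}
Assume $(\ref{proj})$. For each $n$, let $(s_{n,k})_{k\in\Z^d}$ be a finitely
supported real family, and suppose that there is $v\geq0$ such that
\begin{equation}\label{weights}
\lim_{n\to\infty}\sum_ks_{n,k}s_{n,k+m}=v\quad\textrm{for every $m\in\Z^d$.}
\end{equation}
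Then, for every bounded $\I$-measurable $Z$,
$$
\lim_{n\to\infty}E\Big(Z\exp\Big(\ii\sum_ks_{n,k}\varepsilon_k\Big)\Big)
=E\big(Ze^{-v\eta/2}\big).
$$
\end{Prop}

\section{Proofs}
Unless otherwise stated, limits are taken as $n\to\infty$.

\subsection{Proof of the main theorem}
We check that the kernel weights satisfy (\ref{weights}). Put $b=nh_n$.

\begin{lemma}\label{kernel}
For $x\in[0,1]^d$ and $m\in\Z^d$,
$$
b^{-d}\sum_ka_k(x)\to\int_{D_x}K>0\quad\textrm{and}\quad
b^{-d}\sum_ka_k(x)a_{k+m}(x)\to\int_{D_x}K^2.
$$
\end{lemma}
{\em Proof of Lemma \ref{kernel}.} For $u\in\R^d$, let
$k(u)=\lfloor nx-bu\rfloor$ (coordinatewise) and $f_m(u)=a_{k(u)+m}(x)$. The
level sets of $k(\cdot)$ are cubes of volume $b^{-d}$, so the two expressions
equal $\int f_0$ and $\int f_0f_m$. The argument of $K$ in $f_m(u)$ is within
$(1+|m|)/b$ of $u$. Moreover $b\to\infty$ and $b/n\to0$. So if no coordinate of
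$u$ is zero, then for large $n$ we have $k(u)+m\in\Lambda_n$ if and only if
$u\in D_x$. Hence $f_m\to K\ind_{D_x}$ almost everywhere. For large $n$ we also
have $0\leq f_m\leq(\sup K)\ind_{[-2,2]^d}$, and dominated convergence applies.
Finally $\int_{D_x}K>0$ because $D_x$ contains an open orthant.\fin

Fix $\lambda\in\R^q$ and write
$$
b^{d/2}\sum_{\nu=1}^q\lambda_\nu\big(g_n(x_\nu)-Eg_n(x_\nu)\big)
=\sum_ks_{n,k}\varepsilon_k,\qquad
s_{n,k}=b^{d/2}\sum_{\nu=1}^q\frac{\lambda_\nu a_k(x_\nu)}{\sum_ja_j(x_\nu)}.
$$
If $x\neq y$, all the products $a_k(x)a_{k+m}(y)$ vanish as soon as
$2h_n+|m|/n<|x-y|$. Lemma~\ref{kernel} therefore gives (\ref{weights}) with
$v=\sum_\nu\lambda_\nu^2\sigma^2(x_\nu)$. By Proposition~\ref{weighted}, for
every bounded $\I$-measurable $Z$,
$$
E\Big(Z\exp\Big(\ii\sum_ks_{n,k}\varepsilon_k\Big)\Big)\to
E\big(Ze^{-v\eta/2}\big)
=E\Big(Z\exp\Big(\ii\sqrt\eta\sum_\nu\lambda_\nu\sigma(x_\nu)\tau_\nu\Big)\Big).
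$$
When $Z\geq0$ and $EZ=1$, L\'evy's continuity theorem under the probability
$Z\,d\P$ gives the convergence required in the definition of stability. The
case of a general $Z$ follows by linearity.\fin

\subsection{Proof of Proposition \ref{basic}}
(a) Let $A\in\I$ and $\delta>0$. Choose an event $A'$ depending on finitely
many coordinates with $\P(A\triangle A')<\delta$. Every translate of $A'$
satisfies the same inequality, and a large translation along the first axis
puts $A'$ in $\F_k^r$. So $\ind_A$ belongs to the closed subspace
$L^1(\F_k^r)$.

(b) We have $c_{-m}=c_m$ because
$\varepsilon_0\varepsilon_{-m}=(\varepsilon_0\varepsilon_m)\circ T^{-m}$. For
$m<0$, (a) gives $c_m=E\big(\varepsilon_mE(\varepsilon_0|\F_0^{|m|})\,|\,\I\big)$,
whence the bound.

(c) Take expectations in the identity
\begin{equation}\label{variance}
E\Big(\Big(\sum_j\beta_j\varepsilon_j\Big)^2\,\Big|\,\I\Big)
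=\sum_mc_m\sum_j\beta_j\beta_{j+m}
\end{equation}
and use $|\sum_j\beta_j\beta_{j+m}|\leq\sum_j\beta_j^2$.

(d) Choose $\beta=N^{-d/2}\ind_{\Lambda_N}$ in (\ref{variance}) and let
$N\to\infty$. The inner sums lie in $[0,1]$ and tend to $1$, so the right side
tends a.s.\ to the finite limit $\eta$. By Jensen's inequality, the left side
is at least $N^d\big(E(\varepsilon_0|\I)\big)^2$. Both assertions follow.\fin

\subsection{Proof of Proposition \ref{weighted}}
We may assume $|Z|\leq1$. We write $s_k$ for $s_{n,k}$ and put
$X_k=s_k\varepsilon_k$ and $v_n=\sum_ks_k^2$. By (\ref{weights}), $v_n\to v$
and $\sum_k(s_{k+m}-s_k)^2\to0$ for every $m$. The Cauchy--Schwarz inequality
then gives
\begin{equation}\label{shift}
\sum_k|s_{k+l}s_{k+m}-s_k^2|\to0\quad\textrm{for all $l,m\in\Z^d$.}
\end{equation}
Let $l>0$. Since the order is translation invariant, we have for every $k$
\begin{equation}\label{interval}
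\sum_{k\leq j<k+l}s_j^2=\sum_{j\geq k}(s_j^2-s_{j+l}^2)
\leq\delta_n(l):=\sum_j|s_{j+l}^2-s_j^2|\to0,
\end{equation}
and the same bound holds for the sum over $k<j\leq k+l$. In particular
$\mu_n:=\max_k|s_k|\to0$.

\bigskip\noindent{\em 3.3.1 Lindeberg's decomposition}

\medskip\noindent Define
$$
W_k=Z\exp\Big(-\frac\eta2\sum_{j>k}s_j^2\Big)\quad\textrm{and}\quad
F_k=W_k\exp\Big(\ii\sum_{j<k}X_j\Big).
$$
Both have modulus at most $1$, and $W_k$ is $\I$-measurable. Exchanging the
factors $e^{-\eta s_k^2/2}$ for $e^{\ii X_k}$ one at a time, in increasing
order of $k$, we get
$$
\Delta_n:=E\big(Ze^{\ii\sum_kX_k}\big)-E\big(Ze^{-v_n\eta/2}\big)
=\sum_kE\Big(F_k\big(e^{\ii X_k}-e^{-\eta s_k^2/2}\big)\Big).
$$
It is enough to show that $\Delta_n\to0$. For real $x$ and $y\geq0$,
$$
\big|e^{\ii x}-e^{-y}-(\ii x-x^2/2+y)\big|\leq x^2(1\wedge|x|)+y(1\wedge y).
$$
Consequently,
\begin{equation}\label{taylor}
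\Delta_n=\ii\sum_kE(F_kX_k)
+\frac12\sum_ks_k^2E\big(F_k(\eta-\varepsilon_k^2)\big)+o(1),
\end{equation}
because the remainder is at most
$v_nE\big(\varepsilon_0^2(1\wedge\mu_n|\varepsilon_0|)+\eta(1\wedge\mu_n^2\eta)\big)$,
which tends to zero by dominated convergence.

\bigskip\noindent{\em 3.3.2 The first order terms}

\medskip\noindent List the sites $m<0$ as $m(1),m(2),\dots$ with $|m(p)|$
non-decreasing, and let $R_{k,p}=\sum_{r>p}X_{k+m(r)}$. Then
$F_k=W_ke^{\ii R_{k,0}}$, and $R_{k,p}=0$ for large $p$. For $m=m(p)$, set
$$
H_{k,m}=W_k\int_0^1\exp\big(\ii R_{k,p}+\ii tX_{k+m}\big)\,dt.
$$
This variable has modulus at most $1$, and it is $\F_k^{|m|}$-measurable by
Proposition~\ref{basic}(a). Since
$|H_{k,m}-F_k|\leq\sum_{r\leq p}|X_{k+m(r)}|$, we have for fixed $m$
\begin{equation}\label{close}
\sup_k\|H_{k,m}-F_k\|_1\leq p\,\mu_n\|\varepsilon_0\|_1\to0.
\end{equation}
Now $\ii X_{k+m}H_{k,m}=W_k(e^{\ii R_{k,p-1}}-e^{\ii R_{k,p}})$, and summing
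over $p$ gives
$$
F_k=W_k+\ii\sum_{m<0}X_{k+m}H_{k,m}.
$$
We insert this in the first sum of (\ref{taylor}). By Proposition~\ref{basic},
$E(W_kX_k)=0$ and $\eta=c_0+2\sum_{m<0}c_m$ in $L^1$. Hence
\begin{equation}\label{series}
\Delta_n=-\frac12J_n(0)-\sum_{m<0}J_n(m)+o(1),
\end{equation}
where, with the convention $H_{k,0}=F_k$,
$$
J_n(m)=\sum_ks_ks_{k+m}E(H_{k,m}\,\varepsilon_k\varepsilon_{k+m})
-\sum_ks_k^2E(F_k\,c_m).
$$
For $m<0$, conditioning on $\F_k^{|m|}$ and using stationarity shows that
$|E(H_{k,m}\,\varepsilon_k\varepsilon_{k+m})|\leq\theta_m$. Together with
$\|c_m\|_1\leq\theta_m$, this yields
\begin{equation}\label{domination}
|J_n(m)|\leq2v_n\theta_m.
\end{equation}

\bigskip\noindent{\em 3.3.3 An averaging lemma}

\medskip\noindent It remains to see that each $J_n(m)$ tends to zero.

\begin{lemma}\label{ergodic}
Fix $m\in\Z^d$ and $U\in L^1$. Let $H_k$ be random variables, depending on $n$,
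such that $|H_k|\leq1$ and $\sup_k\|H_k-F_k\|_1\to0$. Then
$$
L_n(U):=\sum_ks_ks_{k+m}E\big(H_k\;U\circ T^k\big)
-\sum_ks_k^2E\big(F_k\,E(U|\I)\big)\to0.
$$
\end{lemma}
{\em Proof of Lemma \ref{ergodic}.} The map $L_n$ is linear and
$|L_n(U)|\leq2v_n\|U\|_1$, so we may assume that $U$ is bounded. Fix $l>0$. By
Proposition~\ref{basic}(c) and (\ref{interval}),
$$
\|F_{k+l}-F_k\|_1\leq\Big\|\sum_{k\leq j<k+l}X_j\Big\|_2
+\frac{E\eta}2\sum_{k<j\leq k+l}s_j^2
\leq\sqrt{C\delta_n(l)}+C\delta_n(l).
$$
Thus $\sup_k\|H_{k+l}-F_k\|_1\to0$. Changing $k$ into $k+l$ and using
(\ref{shift}), we see that the first sum in $L_n(U)$ equals
$$
\sum_ks_{k+l}s_{k+l+m}E\big(H_{k+l}\;U\circ T^{k+l}\big)
=\sum_ks_k^2E\big(F_k\;U\circ T^{k+l}\big)+o(1).
$$
Fix $N$ and average over $l\in\Lambda_N$, all of whose elements are positive.
With $U_N$ as in (\ref{vN}), we obtain
$$
L_n(U)=\sum_ks_k^2E\Big(F_k\;\big(U_N-E(U|\I)\big)\circ T^k\Big)+o(1).
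$$
So $\limsup_n|L_n(U)|\leq v\|U_N-E(U|\I)\|_1$, and by (\ref{vN}) this bound
tends to zero as $N\to\infty$.\fin

By (\ref{close}), the lemma applies to $U=\varepsilon_0\varepsilon_m$ and
$H_k=H_{k,m}$. It gives $J_n(m)\to0$ for every $m\leq0$. In view of
(\ref{domination}) and (\ref{proj}), dominated convergence in the series
(\ref{series}) yields $\Delta_n\to0$. This proves Proposition~\ref{weighted},
and with it the main theorem.\fin

\subsection{Proof of the corollary}
The argument is that of \cite{D} and \cite{ES}. Rio's covariance inequality
(\cite{Rio93}, Theorem 1.1) implies that
$$
|\mathrm{Cov}(\xi,\varepsilon_0)|\leq
4\int_0^{\alpha(r)}Q_\xi(u)Q_{\varepsilon_0}(u)\,du
$$
for every square-integrable $\F_0^r$-measurable $\xi$. Take $r=|m|$ and
$\xi=|\varepsilon_m|\,\mathrm{sign}\,E(\varepsilon_0|\F_0^{|m|})$. The
covariance is then $\theta_m$, and $Q_\xi\leq Q_{\varepsilon_0}$. Summing over
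$m<0$ gives (\ref{proj}).\fin

\section{Application}
In \cite{ES} the limit theorem is used to build a pixelwise $\chi^2$ test for
denoised images. The main theorem provides the normalisation of this test up to
the border of the image. Suppose that $\eta>0$ a.s., and let $\hat\eta_n$ be
positive estimators converging to $\eta$ in probability. Taking for $Z$ the
real and imaginary parts of $e^{\ii t\eta}$ shows that the convergence in the
main theorem holds jointly with $\eta$. By Slutsky's lemma,
$$
\frac{(nh_n)^d}{\hat\eta_n}\sum_{\nu=1}^q
\frac{\big(g_n(x_\nu)-Eg_n(x_\nu)\big)^2}{\sigma^2(x_\nu)}
$$
converges in law to the $\chi^2$ distribution with $q$ degrees of freedom. If
$d=2$ and $K$ is even in each coordinate, then $\sigma^2(x)$ equals $\sigma^2$
inside the image, $2\sigma^2$ on its open sides and $4\sigma^2$ at its corners.
Assumption \textbf{A)} also admits kernels of Epanechnikov type, as used in the
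simulations of \cite{ES}, although they are not bounded away from zero on
$[-1,1]^d$.

\begin{thebibliography}{99}
\bibitem{Bj} M.~Bj\"orklund. Completely positive entropy and Fourier central
limit theorems for stationary random measures. arXiv:2608.22342, 2026.
\bibitem{Bo} E.~Bolthausen. On the central limit theorem for stationary mixing
random fields. {\em Ann. Probab.}, 10:1047--1050, 1982.
\bibitem{Br} B.~M. Brown. Martingale central limit theorems.
{\em Ann. Math. Statist.}, 42:59--66, 1971.
\bibitem{CDM} C.~Cuny, J.~Dedecker and F.~Merlev\`ede. On the weak invariance
principle for random fields with commuting filtrations under $L^1$-projective
criteria. {\em Electron. J. Probab.}, 31, 2026. arXiv:2503.20380.
\bibitem{D} J.~Dedecker. A central limit theorem for stationary random fields.
{\em Probab. Theory Related Fields}, 110:397--426, 1998.
\bibitem{Eb} W.~F. Eberlein. Abstract ergodic theorems and weak almost periodic
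functions. {\em Trans. Amer. Math. Soc.}, 67:217--240, 1949.
\bibitem{ES} M.~El Machkouri and R.~Stoica. Asymptotic normality of kernel
estimates in a regression model for random fields. arXiv:0907.1519, 2009.
\bibitem{Ge} H.-O. Georgii. {\em Gibbs Measures and Phase Transitions}.
De Gruyter, Berlin, 1988.
\bibitem{Gi} D.~Giraudo. Convergence rates in the central limit theorem for
weighted sums of Bernoulli random fields. arXiv:1703.07281, 2017.
\bibitem{KVW} J.~Klicnarov\'a, D.~Voln\'y and Y.~Wang. Limit theorems for
weighted Bernoulli random fields under Hannan's condition.
{\em Stochastic Process. Appl.}, 126:1819--1838, 2016.
\bibitem{Re} A.~R\'enyi. On stable sequences of events.
{\em Sankhy\=a Ser. A}, 25:293--302, 1963.
\bibitem{Rio93} E.~Rio. Covariance inequalities for strongly mixing processes.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 29:587--597, 1993.
\bibitem{Rio95} E.~Rio. About the Lindeberg method for strongly mixing
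sequences. {\em ESAIM Probab. Statist.}, 1:35--61, 1995.
\end{thebibliography}
\end{document}
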